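# Lower Bounds for Solving the Hottopixx Model with a Fixed Number of Endmembers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hottopixx methods extract endmembers from a hyperspectral image by solving a linear programming (LP) problem called the Hottopixx model. A recent implementation reduces the number of bands to the number $r$ of endmembers and then applies a row and column expansion (RCE) algorithm. Its worst-case cost was left open. We prove lower bounds for every fixed $r\ge3$. They hold for images with $r$ bands, the identity as endmember matrix, and adversarial noise of an arbitrarily small fixed level. First, any system of linear equations in variables from $[0,1]$ can be encoded in a Hottopixx model with linearly many pixels, using linearly many arithmetic operations. Hence, solving the model exactly is P-hard, and a strongly polynomial algorithm for it would give one for all LP problems. Second, we construct images on which RCE, started from a particular set of $r+2$ pixels, adds one pixel per iteration until it has added them all. This happens with every exact LP solver, although the optimal solutions have only $r+2$ nonzero rows.

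## I. Introduction

A hyperspectral image (HSI) records a spectrum at each of its $n$ pixels. Endmember extraction asks for the spectra of the $r$ materials that make up the scene. Hottopixx methods [2]–[5] find them by solving an LP problem in which the image is its own dictionary. These methods are provably robust to noise, but the LP has about $n^2$ variables.

Mizutani [1] made the approach practical with an implementation named EEHT. It first reduces the number of bands to $r$ by a singular value decomposition (SVD). It then runs RCE, which solves the model on a small set of pixels and enlarges the set until two optimality tests are passed. RCE is motivated by the expectation that an optimal solution has few nonzero rows. In the runs tabulated in [1], it solves at most four subproblems. That paper closes by asking for an analysis of the number of iterations and of the growth of the set.

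There is reason to hope for a favorable answer, since the input after the SVD is a set of points in a space of small dimension. An LP with a fixed number of variables can be solved in linear time [8], and repeatedly adding all violated constraints solves it in a bounded number of rounds [9]. Our results are obstacles to both kinds of guarantee for the Hottopixx model. They hold for every fixed $r\ge 3$, with the identity as endmember matrix and adversarial noise of an arbitrarily small fixed level.

*a) Encoding general LP problems:* Any polytope $\{x \mid Bx=b,\ 0\le x\le \mathbf 1\}$ can be encoded in an image of linear size. The optimal value of the model reveals whether the polytope is empty. If it is not, the diagonals of the optimal solutions form an affine copy of it (Theorem 1). Solving the model exactly for three endmembers, after the SVD, is thus as hard as general LP (Corollary 1). The construction also gives an unconditional bound for algorithms with limited memory (Corollary 2).

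*b) Determining the worst case of RCE:* From an initial set of $r+2$ pixels, RCE can take $n-r-1$ iterations, which is the largest number possible. The set then grows to the whole image, although the optimal solutions have only $r+2$ nonzero rows (Theorem 2). A bound of $\Omega(n)$ iterations persists under the SVD and the initialization of EEHT, provided that its parameters are fixed and its extra pixels are picked by index or, in expectation, at random (Corollary 3).

These are worst-case results on solving the model exactly or to high accuracy. They do not exclude fast algorithms of low accuracy.

### A. Organization of This Paper

Section II discusses earlier work, and Section III recalls the model and the algorithms. Section IV develops the tools shared by the two constructions, which appear in Sections V and VI. All proofs are in the appendices.

## II. Related Work

*1) Self-Dictionary Methods:* Bittorf et al. [2] introduced Hottopixx. Gillis [3], Gillis and Luce [4], and Mizutani [5] refined it and analyzed its robustness. The lower bounds in [3] concern noise and estimation error. Later work [6] discards pixels in the interior of the data cone and proves that pixels near the endmembers survive. Nguyen, Fu and Wu [7] bound the memory used by a Frank–Wolfe method for a different self-dictionary model. We know of no earlier lower bound on the iterations of RCE, and of no hardness result for the Hottopixx model.

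*2) Complexity of Structured LP Problems:* Several special LP problems are known to be as hard as the general one. Itai [11] proved this for two-commodity flow, and Ding, Kyng and Zhang [12] made his reduction nearly linear for polynomially bounded programs. De Loera and Onn [13] represent all rational polytopes by three-way transportation polytopes, and Průša and Werner [14] do so by faces of local marginal polytopes. De Loera, Haddock and Rademacher [15] reduce LP to the minimum-norm point problem in strongly polynomial time.

Theorem 1 follows this line and uses its standard device of splitting variables into copies. The new difficulty is that the input has no graph or other incidence structure: it is a set of points in $\mathbb R^3$. We also use the classical link between zonotopes, Lorenz curves, and the functions $t\mapsto(t-\theta)^+$; see [16].

## III. Preliminaries

### A. Notation

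We write $e_1,\dots,e_r$ for the unit vectors of $\mathbb R^r$, $a(k)$ for the $k$th entry of $a$, and $t^+=\max(t,0)$. The columns $a_i$ of $A$, also called pixels, are indexed by $\mathcal N=\{1,\dots,n\}$. The submatrix indexed by $\mathcal L\subset\mathcal N$ is $A(\mathcal L)$. The norm $\|A\|_1$ is the largest $L_1$ norm of a column.

Throughout, we fix an integer $r\ge3$ and a rational number $\varepsilon$ with
$$0<\varepsilon\le \frac1{20r},$$
and we put $\lambda=5r+2$. Note that $\lambda\varepsilon<1/2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $r$ and $\varepsilon$.

We call $A\in\mathbb R^{r\times n}$ *admissible* if $e_1,\dots,e_r$ are among its columns and every column is within $L_1$ distance $7r\varepsilon$ of their convex hull. Such a matrix obeys the linear mixing model of [1] with pure pixels, endmember matrix $W=I$, and noise $\|V\|_1\le7r\varepsilon$. As in that model, the noise may make some entries slightly negative.

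### B. Hottopixx Model, RCE, and EEHT

For $\mathcal L\subset\mathcal N$ with $|\mathcal L|\ge r$, consider the following problem in a square matrix $X$:
$$\mathsf H(\mathcal L):\quad \min\ \|A(\mathcal L)-A(\mathcal L)X\|_1\quad\text{s.t.}\quad \operatorname{tr}(X)=r,\quad 0\le X(i,j)\le X(i,i)\le1 .$$
The *Hottopixx model* is $\mathsf H=\mathsf H(\mathcal N)$.

An *iteration* of RCE [1, Algorithm 2] computes an optimal solution $X^*$ of $\mathsf H(\mathcal L)$ and one of its LP dual. If $\mathcal L=\mathcal N$, it stops. Otherwise it tests the condition
$$\min_{0\le\gamma\le\operatorname{diag}(X^*)}\|a_j-A(\mathcal L)\gamma\|_1\le\operatorname{opt}(\mathsf H(\mathcal L))\quad\text{for all } j\notin\mathcal L. \tag{C1}$$
If (C1) fails, all violating indices join $\mathcal L$, and the next iteration begins. Only when (C1) holds does RCE test a dual condition (C2), after which it stops or adds the indices violating (C2). We will not need the form of (C2).

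EEHT [1, Algorithms 3 and 4] replaces $A$ with $\Sigma_rV_r^\top$, obtained from its top-$r$ SVD, and runs RCE from an initial set built in three steps.

1. The successive projection algorithm (SPA) selects $r$ columns. Each time, it takes a column of largest $L_2$ norm and projects all columns onto its orthogonal complement.
2. The $\zeta$ columns nearest to each selected column, itself included, form a set $\mathcal L_{\rm NN}$.
3. Another $\eta$ indices, called the *extras*, are chosen arbitrarily and added.

We call $A\in\mathbb R^{r\times n}$ *reduced* if $AA^\top$ is diagonal with distinct positive diagonal entries. For such a matrix, the SVD step only permutes rows and changes their signs. This has no effect on $\mathsf H(\mathcal L)$, on (C1), or on the initial set.

## IV. Geometric Form of the Hottopixx Model

### A. Zonotopes and Certificates

A *weight vector on* $\mathcal L$ is a vector $p\in[0,1]^n$ that vanishes outside $\mathcal L$ and has sum $r$. It defines a zonotope and its support function,
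$$Z(p)=\{Ax\mid 0\le x\le p\},\qquad h_p(y)=\max_{z\in Z(p)}y^\top z=\sum_i p(i)\,(y^\top a_i)^+ .$$
Let $D(a,p)$ be the $L_1$ distance from $a$ to $Z(p)$, and let $f_{\mathcal L}(p)=\max_{j\in\mathcal L}D(a_j,p)$. Hölder's inequality gives
$$D(a,p)\ge y^\top a-h_p(y)\quad\text{whenever }\|y\|_\infty\le1. \tag{1}$$
We identify $\operatorname{diag}(X)$ with a weight vector by extending it with zeros. The left side of (C1) is then $D(a_j,\operatorname{diag}(X^*))$.

**Lemma 1.** *The optimal value of $\mathsf H(\mathcal L)$ is the minimum of $f_{\mathcal L}$ over the weight vectors on $\mathcal L$. The minimizers are exactly the diagonals of the optimal solutions.*

We use weak duality in the following form. Take finitely many triples $(y_t,z_t,w_t)$, where $\|y_t\|_\infty\le1$, $z_t$ is a column of $A(\mathcal L)$, and $w_t>0$. Define the sublinear function
$$g(a)=\sum_t w_t\,(y_t^\top a)^+ .$$
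The triples form a *certificate of level $u$* for $\mathcal L$ if
$$g(a_i)\le1\ \ \text{for all } i\in\mathcal L,\qquad \sum_t w_t(y_t^\top z_t-u)=r. \tag{2}$$

**Lemma 2.** *Suppose that we have a certificate of level $u$ for $\mathcal L$. If $p$ is a weight vector on $\mathcal L$ with $f_{\mathcal L}(p)=u+\Delta$, then*
$$\sum_i p(i)\bigl(1-g(a_i)\bigr)+\sum_t w_t\bigl(h_p(y_t)-y_t^\top z_t+u+\Delta\bigr)=\Delta\sum_t w_t, \tag{3}$$
*and every term on the left is nonnegative. In particular, $\Delta\ge0$. If $\Delta=0$, then $p(i)=0$ whenever $g(a_i)<1$, and $h_p(y_t)=y_t^\top z_t-u$ for all $t$.*

### B. Neutralizing the SVD Step

A pixel is *inert* if it equals $(1-\lambda\varepsilon)e_k+\xi e_l$ with $k\ne l$ and $|\xi|\le\varepsilon$. Appending inert pixels preserves admissibility. The next lemma lets us use them to make our matrices reduced without changing the optimal solutions.

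**Lemma 3.**

(i) *Let $A$ be admissible. Suppose that the off-diagonal entries of $AA^\top$ have absolute value at most $n_0$, where $n_0\ge1$. Then $A$ can be made reduced by appending $O(n_0)$ inert pixels.*

(ii) *If $g(e_k)=1$ and $g(-e_k)\le4r+1$ for all $k$, then $g(a)\le1-\varepsilon$ for every inert pixel $a$.*

(iii) *If $\varepsilon\le u\le\lambda\varepsilon$ and $(1-u)e_k\in Z(p)$ for all $k$, then $D(a,p)\le u$ for every inert pixel $a$.*

Lemmas 1–3 are proved in Appendix A.

## V. Encoding LP Problems in Hottopixx Models

### A. Main Theorem and Outline

Let $Q=\{x\mid Bx=b,\ 0\le x\le\mathbf 1\}$, where $B$ and $b$ are rational. The *size* $S$ of $Q$ is the total number of rows, columns, and nonzero entries of $B$.

**Theorem 1.** *Fix $r\ge3$ and a rational $\varepsilon\in(0,1/(20r)]$. Given $Q$ of size $S$, one can construct an admissible reduced matrix $A\in\mathbb Q^{r\times n}$ with $n=O(S)$ and an affine map $\psi$, each of whose components depends on one variable, with the properties below. The construction takes $O(S)$ arithmetic operations and comparisons on numbers of polynomial bit length.*

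(i) *$\operatorname{opt}(\mathsf H)\ge\varepsilon$, with equality if and only if $Q$ is nonempty.*

(ii) *If $Q$ is nonempty, then $\psi$ maps the set of diagonals of optimal solutions of $\mathsf H$ bijectively onto $Q$.*

(iii) *Suppose that the entries of $B$ and $b$ lie in $[-1,1]$. If $X$ is feasible for $\mathsf H$ with objective value at most $\varepsilon+\Delta$, then $\psi(\operatorname{diag}(X))$ violates each constraint of $Q$ by at most $O(S^7\Delta)$.*

Appendix B contains the proof. The idea is to represent variables by the weights of pixels near $e_1$. To approximate a mixed pixel with a negative second entry, the model prefers those pixels whose second entries are most negative. A mixed pixel can therefore read a partial sum of the weights in that order. The third entries give another, unrelated order. Two orders turn out to be enough to express any linear system.

### B. Two-Partition Systems

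Let $\mathcal I$ be a finite set of *items*. For $s=2,3$, let $\mathcal G_{s1},\dots,\mathcal G_{sK}$ be a partition of $\mathcal I$ into possibly empty groups. A *two-partition system* in the variables $q_i\ge0$, $i\in\mathcal I$, is
$$\sum_{i\in\mathcal G_{sk}}q_i=\alpha_{sk},\qquad \sum_{i\in\mathcal G_{sk}}o_{si}\,q_i=\beta_{sk}\qquad(s=2,3;\ k=1,\dots,K). \tag{4}$$
We require that the *offsets* $o_{si}$ lie in $[0,1]$, that $0\le\beta_{sk}\le\alpha_{sk}$, and that $\sum_k\alpha_{sk}=1/2$ for both values of $s$.

**Lemma 4.** *From $Q$, one can build in $O(S)$ operations a two-partition system with $O(S)$ items and groups whose solutions are in bijection with the points $x\in Q$. Each entry of $x$ is an affine function of a single $q_i$.*

### C. Description of the Image

Given (4), put $\kappa=\varepsilon/(8K)$ and $\theta_l=\varepsilon/4+l\kappa$ for $l=0,\dots,2K$. An item $i\in\mathcal G_{sk}$ receives the *depth*
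$$d_{si}=\theta_{2k-1}+\kappa\,o_{si}\in[\theta_{2k-1},\theta_{2k}]\subset[\varepsilon/4,\varepsilon/2].$$
Define
$$T_{sk}=\sum_{l\ge k}\alpha_{sl},\qquad M_{sk}=\sum_{l\ge k}(\theta_{2l-1}\alpha_{sl}+\kappa\beta_{sl}),\qquad \Theta_k=\{\theta_{2k-2},\theta_{2k-1}\},$$
and let $w$ be the solution of
$$w\,(M_{21}+M_{31})+\frac1{2K}\sum_{s,k}\ \sum_{\theta\in\Theta_k}(M_{sk}-\theta T_{sk})=r\varepsilon. \tag{5}$$
With $y_s(\theta)=-\theta e_1-e_s$, let
$$g(a)=\sum_{k=1}^r a(k)^+ +\sum_{s=2,3}\Bigl[w\,\bigl(y_s(0)^\top a\bigr)^+ +\frac1{2K}\sum_{l=0}^{2K-1}\bigl(y_s(\theta_l)^\top a\bigr)^+\Bigr]. \tag{6}$$
The image consists of the following pixels.

- The *pure pixels* $e_1,\dots,e_r$.
- For each $i\in\mathcal I$, the *item pixel* $a_i=\rho_i\hat a_i$, where $\hat a_i=e_1-d_{2i}e_2-d_{3i}e_3$ and $\rho_i=1/g(\hat a_i)$.
- For each $s$ and $k$, the *probe*
$$z_{sk}=T_{sk}\,e_1+(1-T_{sk}-\lambda\varepsilon)\,e_{5-s}-(M_{sk}+\varepsilon)\,e_s .$$

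**Lemma 5.** *Let $A$ consist of these pixels and any number of inert pixels. Then $A$ is admissible and $\operatorname{opt}(\mathsf H)\ge\varepsilon$. The map $p\mapsto(\rho_i\,p(i))_{i\in\mathcal I}$ is a bijection from the weight vectors with $f_{\mathcal N}(p)=\varepsilon$ onto the solutions of (4).*

### D. Discussion on the Computational Cost of the Model

**Corollary 1.** *Fix $r$ and $\varepsilon$ as in Theorem 1, and restrict the input of $\mathsf H$ to admissible reduced rational matrices.*

(i) *If $\operatorname{opt}(\mathsf H)$ can be computed in $T(n)$ arithmetic operations for all inputs with at most $n$ pixels, then emptiness of any $Q$ of size $S$ can be decided in $T(O(S))+O(S)$ operations.*

(ii) *Deciding whether $\operatorname{opt}(\mathsf H)\le\varepsilon$ is P-complete under NC reductions.*

(iii) *An optimal solution of $\mathsf H$ can be found in strongly polynomial time if and only if general LP has a strongly polynomial algorithm.*

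The next bound needs no complexity assumption.

**Corollary 2.** *Fix $r$ and $\varepsilon$ as in Theorem 1. Consider a randomized algorithm that scans the pixels $P$ times in the given order and has $U$ bits of memory. Suppose that it decides whether $\operatorname{opt}(\mathsf H)\le\varepsilon$, with success probability at least $2/3$, for all admissible $r\times n$ matrices with $O(\log n)$-bit entries. Then $PU=\Omega(n)$.*

Both corollaries are proved in Appendix C. By comparison, for any fixed $\delta>0$, an LP with $n$ constraints and a fixed number of variables can be solved in a constant number of scans while storing $O(n^\delta)$ constraints [10].

## VI. Worst-Case Behavior of RCE

### A. Number of Iterations

The optimal solutions in Section V can have many nonzero rows. One might therefore still expect RCE to be fast whenever the optimal solution is sparse. The following theorem shows otherwise.

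**Theorem 2.** *Fix $r\ge3$ and a rational $\varepsilon\in(0,1/(20r)]$. For every $n\ge r+2$, there is an admissible matrix $A\in\mathbb Q^{r\times n}$ with $O(\log n)$-bit entries and the following properties.*

(i) *Start RCE from $\mathcal L=\{1,\dots,r+2\}$. Whichever optimal solutions the LP solver returns, RCE performs $n-r-1$ iterations and ends with $\mathcal L=\mathcal N$. Every iteration but the last adds exactly one index, which violates (C1) by $\Omega(n^{-2})$.*

(ii) *All optimal solutions of $\mathsf H$ have the same diagonal, with exactly $r+2$ nonzero entries. The subproblem on those $r+2$ pixels has the same optimal value and the same optimal diagonal.*

Since $\mathcal L$ grows between consecutive iterations, no run from $r+2$ indices can be longer. On this image, the subproblems have $\Theta(n^3)$ variables in total, and the last of them is the full model.

**Corollary 3.** *In addition, fix $\zeta\ge1$ and $\eta\ge2$. Suppose that EEHT chooses its extras either by a deterministic rule depending only on $n$ and $\mathcal L_{\rm NN}$, or uniformly at random. For infinitely many $n$, there is an admissible $r\times n$ matrix on which EEHT performs $\Omega(n)$ iterations of RCE. In the random case, the bound is on the expectation. Its constant may depend on $\zeta$ and $\eta$.*

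The proofs are in Appendices D and E.

### B. Description of the Image

Let $m\ge2$ and $\tau=\tau_0/m$. Here, $\tau_0$ is a small positive rational number that depends only on $r$ and $\varepsilon$ and is chosen in Appendix D. For $j=1,\dots,m$, put
$$\rho_j=1-3r\varepsilon+4rj\tau,\qquad \sigma_j=j\tau,\qquad \delta_j=3\varepsilon-2rj(j-1)\tau^2 .$$
Let $s(j)=3$ for odd $j$ and $s(j)=2$ for even $j$. The *chain pixels* are
$$c_j=\rho_j\,e_1+\sigma_j\rho_j\,e_{5-s(j)}-\delta_j\,e_{s(j)} .$$
Theorem 2 uses $A=[e_1,\dots,e_r,c_1,\dots,c_m]$.

Once $c_k$ is available, it takes over the weight of the slightly darker pixel $c_{k-2}$. This tilts a face of $Z(p)$. The chain pixels of the other parity project onto a parabola in front of that face, and the tilt exposes only $c_{k+1}$. The next lemma makes this precise.

**Lemma 6.** *Suppose that every column of $A$ is a pure, chain, or inert pixel, with repetitions allowed. Let $2\le k\le m$. Suppose that $A(\mathcal L)$ contains $e_1,\dots,e_r,c_{k-1},c_k$ and no $c_l$ with $l>k$. Let $p$ be the diagonal of any optimal solution of $\mathsf H(\mathcal L)$.*

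(i) *The vector $p$ is supported on copies of these $r+2$ pixels, and each of the $r+2$ pixels has positive total weight. These totals and the optimal value are the same for all such $\mathcal L$ and $p$.*

(ii) *The indices violating (C1) are exactly the copies of $c_{k+1}$, and the violation is $4r\tau^2$. There are none if $k=m$.*

## VII. Concluding Remarks

We asked whether the two devices of EEHT, low dimension and row sparsity, guarantee efficiency. With three bands and three endmembers, the Hottopixx model already encodes general LP, and RCE can take the maximum number of iterations when the solution has five nonzero rows. The good performance reported in [1] must therefore come from further properties of the data. In our images, the endmembers themselves are easy to find, since they appear exactly as pixels. The cost lies in solving the LP to optimality, which suggests studying stopping rules tied to the noise level.

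Two questions remain. Our constructions need three coordinates, so the case $r=2$ is open. Also, Theorem 2 uses the fact that RCE postpones (C2) until (C1) holds. Corollaries 1 and 2 do not depend on this design, but we have not determined the number of iterations of a variant that applies both tests every time.

## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* A feasible $X$ with diagonal $p$ has objective value at least $f_{\mathcal L}(p)$. Conversely, let $p$ be a weight vector on $\mathcal L$ and let $j\in\mathcal L$. Choose $0\le x\le p$ with $\|a_j-Ax\|_1=D(a_j,p)$. If $x(j)<p(j)$, raise $x(j)$ to $p(j)$ and multiply the other entries by
$$\frac{1-p(j)}{1-x(j)}\in[0,1).$$
This multiplies the residual $a_j-Ax$ by the same factor. The resulting vectors, restricted to $\mathcal L$, are the columns of a feasible $X$ with diagonal $p$ and objective value at most $f_{\mathcal L}(p)$. ∎

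*Proof of Lemma 2.* We have $\sum_ip(i)g(a_i)=\sum_tw_th_p(y_t)$ and $\sum_ip(i)=r$. Together with the equation in (2), this gives (3). The terms of the first sum are nonnegative by (2), and those of the second by (1). The remaining claims follow at once. ∎

*Proof of Lemma 3.* **Part (i).** Let $N=\lceil2n_0/\varepsilon\rceil$. For each pair $k<l$, append $N$ copies of $(1-\lambda\varepsilon)e_k+\xi e_l$, where
$$\xi=-\frac{(AA^\top)(k,l)}{N(1-\lambda\varepsilon)} .$$
Then $|\xi|\le\varepsilon$. These pixels cancel the entries $(k,l)$ and $(l,k)$ and affect no other off-diagonal entry. Next, for $k=2,\dots,r$, append between $0$ and $k-1$ copies of $(1-\lambda\varepsilon)e_k$ so that the $k$th diagonal entry differs from the preceding ones.

**Part (ii).** Sublinearity gives $g(a)\le1-\lambda\varepsilon+(4r+1)\varepsilon\le1-\varepsilon$.

**Part (iii).** The set $Z(p)$ is convex and contains $0$, so it contains $(1-\lambda\varepsilon)e_k$. Hence, $D(a,p)\le|\xi|\le u$. ∎

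## Appendix B. Proof of Theorem 1

We prove Lemmas 4 and 5 and then combine them.

*Proof of Lemma 4.* Replace each variable occurring in $t\ge2$ equations with $t$ copies, one for each occurrence. Add $t-1$ equations stating that consecutive copies agree. We obtain an equivalent system with $N=O(S)$ variables in $[0,1]$ and $E=O(S)$ equations, in which each variable occurs at most three times.

For each variable $v$, create a triple of items with the intended values $v/2$, $1-v$, and $v/2$. Rewrite each occurrence of $v$ in terms of one of these items, using different items for different occurrences. Assign unused items to the first equation with coefficient zero. The $3N$ items are now partitioned into sets $\mathcal E_1,\dots,\mathcal E_E$, and equation $k$ reads
$$\sum_{i\in\mathcal E_k}\mu_iq_i=\varphi_k .$$
Divide it by the maximum of $1$, $|\varphi_k|$, and its $|\mu_i|$, so that all its data lie in $[-1,1]$. Give each equation one further *slack item* with $\mu_i=0$. Define the partitions as follows.

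- For $s=2$, each triple is a group with offsets $0,1/2,1$ and $(\alpha,\beta)=(1,1/2)$. The slack items form one more group, with zero offsets and $(\alpha,\beta)=(2N+E,0)$.
- For $s=3$, group $k$ consists of $\mathcal E_k$ and its slack item. The offsets are $(1+\mu_i)/2$, with $\alpha=|\mathcal E_k|+1$ and $\beta=(\alpha+\varphi_k)/2$.

The nonnegative solutions of the two equations of a triple are exactly $(v/2,1-v,v/2)$ with $v\in[0,1]$. For $s=3$, the first equation of group $k$ determines its slack, which is positive because the other items are at most $1$. Given the first equation, the second is equivalent to equation $k$. The slacks automatically sum to $(3N+E)-N$, as their group requires. Thus, the solutions correspond bijectively to the points of $Q$. Each original variable is recovered from the middle item of its first copy.

In both partitions, $0\le\beta\le\alpha$, and the $\alpha$'s sum to $3N+E$. Divide all $\alpha$, $\beta$, and $q_i$ by $2(3N+E)$. Finally, add empty groups with $\alpha=\beta=0$ to equalize the numbers of groups. ∎

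*Proof of Lemma 5.* **Basic estimates.** Since $0\le\beta_{sl}\le\alpha_{sl}$, we have
$$\theta_{2k-1}T_{sk}\le M_{sk}\le\tfrac\varepsilon2\,T_{sk},\qquad 0\le T_{sk}\le T_{s1}=\tfrac12 .$$
Hence, $M_{sk}\le\varepsilon/4$, $M_{s1}\ge\varepsilon/8$, and $0\le M_{sk}-\theta T_{sk}\le\varepsilon/8$ for $\theta\in\Theta_k$. The second term of (5) therefore lies in $[0,\varepsilon/4]$, which gives $5\le w\le4r$.

By (6), $g(e_k)=1$ and $g(-e_k)\le4r+1$ for all $k$. Since $\varepsilon/2\le d_{2i}+d_{3i}\le\varepsilon$, we get $1+5\varepsilon/2\le g(\hat a_i)\le1+(4r+1)\varepsilon$. Thus,
$$1-(4r+1)\varepsilon\le\rho_i\le1-\varepsilon. \tag{7}$$
An item pixel is therefore within $(4r+2)\varepsilon$ of $e_1$. The probe $z_{sk}$ is within $(\lambda+5/4)\varepsilon$ of $T_{sk}e_1+(1-T_{sk})e_{5-s}$. Hence, $A$ is admissible.

**The certificate.** Take the following triples:

- $(e_k,e_k,1)$ for $k=1,\dots,r$;
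- $(y_s(0),z_{s1},w)$ for $s=2,3$;
- $(y_s(\theta),z_{sk},1/(2K))$ for all $s$, $k$, and $\theta\in\Theta_k$.

Their function $g$ is (6). It equals $1$ on the pure and item pixels. It is at most $1-\varepsilon$ on inert pixels by Lemma 3(ii). On the probes, sublinearity gives
$$g(z_{sk})\le1-\lambda\varepsilon+\tfrac54(4r+1)\varepsilon=1-\tfrac34\varepsilon .$$
Moreover, $y_s(\theta)^\top z_{sk}-\varepsilon=M_{sk}-\theta T_{sk}$. Thus, (5) is the equation in (2) for $u=\varepsilon$, and $\operatorname{opt}(\mathsf H)\ge\varepsilon$ by Lemmas 1 and 2.

**An equivalent form of (4).** Consider the equations
$$\sum_{i\in\mathcal I}q_i\,(d_{si}-\theta)^+=M_{sk}-\theta T_{sk}\qquad\text{for all } s,\ k,\ \theta\in\Theta_k. \tag{8}$$
Let $\mathcal U_{sk}=\bigcup_{l\ge k}\mathcal G_{sl}$. The depths $d_{si}$ are at least $\theta_{2k-1}$ on $\mathcal U_{sk}$ and at most $\theta_{2k-2}$ elsewhere. The left side of (8) is therefore $\sum_{i\in\mathcal U_{sk}}q_i(d_{si}-\theta)$. Since $\Theta_k$ has two elements, (8) is equivalent to
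$$\sum_{i\in\mathcal U_{sk}}q_i=T_{sk},\qquad\sum_{i\in\mathcal U_{sk}}q_id_{si}=M_{sk}\qquad\text{for all } s,\ k. \tag{9}$$
Taking differences in $k$ shows that (9) is equivalent to (4).

**From $p$ to $q$.** Suppose that $f_{\mathcal N}(p)=\varepsilon$, and put $q_i=\rho_ip(i)$. By Lemma 2, $p$ vanishes on probes and inert pixels. Pure pixels contribute nothing to $h_p(y_s(\theta))$, so the equalities in that lemma give (8). Hence, $q$ solves (4). The equalities $h_p(e_k)=1-\varepsilon$ force weight $1/2-\varepsilon$ on $e_1$ and weight $1-\varepsilon$ on each of $e_2,\dots,e_r$. Thus, $q$ determines $p$.

**From $q$ to $p$.** Let $q$ solve (4). Put $p(i)=q_i/\rho_i$ on the item pixels, the weights just listed on the pure pixels, and zero elsewhere. By (5), (6), (8), and (9),
$$\sum_{i\in\mathcal I}p(i)=\sum_{i\in\mathcal I}q_i\,g(\hat a_i)=\tfrac12+r\varepsilon<1 .$$
Hence, $p\in[0,1]^n$, and its sum is $r$. It remains to check that every pixel is within $\varepsilon$ of $Z(p)$.

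Clearly, $(1-\varepsilon)e_k\in Z(p)$ for $k\ge2$. Also,
$$(1-\varepsilon)e_1=(\tfrac12-\varepsilon)e_1+\sum_{i\in\mathcal I}q_i\hat a_i+M_{21}e_2+M_{31}e_3\in Z(p).$$
This covers the pure pixels and, by Lemma 3(iii), the inert ones. By (7), we have $\rho_ie_1\in Z(p)$, and this point is within $\varepsilon$ of the item pixel $a_i$. Finally, (9) gives
$$z_{sk}+\varepsilon e_s=\sum_{i\in\mathcal U_{sk}}q_i\hat a_i+\Bigl(1-T_{sk}-\lambda\varepsilon+\sum_{i\in\mathcal U_{sk}}q_i\,d_{5-s,i}\Bigr)e_{5-s}.$$
The coefficient in parentheses lies in $[0,1-\varepsilon]$, so this point belongs to $Z(p)$. Therefore, $f_{\mathcal N}(p)=\varepsilon$. ∎

*Proof of Theorem 1.* Apply Lemma 4 and build the image of Section V-C. It has $O(S)$ pixels with entries in $[-1,1]$, so Lemma 3(i) makes it reduced with $O(S)$ more pixels. Let $\psi$ be the composition of the maps in Lemmas 5 and 4.

The numbers $T_{sk}$ and $M_{sk}$ are running sums. Each $g(\hat a_i)$ takes $O(1)$ operations, since the nonzero terms of the sums over $l$ in (6) form arithmetic progressions. The operation count is thus $O(S)$. The computation has a bounded number of stages, each consisting of elementary rational operations, maxima, or sums of $O(S)$ numbers. Hence, all bit lengths are polynomial, and the computation is also in NC.

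**Parts (i) and (ii).** These follow from Lemmas 1, 4, and 5.

**Part (iii).** Let $p=\operatorname{diag}(X)$. After decreasing $\Delta$, we may assume that $f_{\mathcal N}(p)=\varepsilon+\Delta$. In the certificate, each $w_t$ is at least $1/(2K)$, and their sum is at most $9r+2$. By (3), the probes and inert pixels have total weight $O(\Delta)$, and each equation in (8) holds up to $O(K\Delta)$.

Passing from (8) to (4) involves two divisions by $\kappa$, so (4) holds up to $O(K^3\Delta)$. Undoing the final scaling in the proof of Lemma 4 gives errors of $O(S^4\Delta)$. Define each variable $v$ as one minus its middle item. Then $v\le1$, and the other two items of its triple equal $v/2$ up to $O(S^4\Delta)$. Since they are nonnegative, $v\ge-O(S^4\Delta)$.

Three steps remain: substituting these values into the equations, undoing the scaling of the equations, and replacing each copy of a variable with the first copy. The first two lose a factor of $O(S)$ each. The third adds to an original equation the errors of at most $O(S)$ copy equations, with coefficients in $[-1,1]$. The final errors are $O(S^7\Delta)$. ∎

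## Appendix C. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* **Part (i).** This is immediate from Theorem 1(i).

**Part (ii).** The problem is in P because $\mathsf H$ is an LP of polynomial size. Evaluating a circuit of NAND gates is P-complete [17], and we use its standard linear encoding. Fix the inputs, require the output to be $1$, and impose
$$z\ge1-x,\qquad z\ge1-y,\qquad z\le2-x-y$$
for each gate $z=\operatorname{NAND}(x,y)$. Within $[0,1]$, these constraints force the correct gate values, and the slacks are then $0$ or $1$. Adding slack variables gives a polytope $Q$ that is nonempty exactly when the circuit outputs $1$. The construction of Theorem 1 is in NC, as noted in its proof.

**Part (iii).** One direction holds because $\mathsf H$ is an LP. For the other, LP reduces in strongly polynomial time to the following problem [15, Section 2]: given rational $B$, $b$, and $M>0$, find $x\ge0$ with $Bx=b$ and $\mathbf 1^\top x\le M$, or report that none exists. Adding a slack variable and dividing the variables by $M$ gives a polytope of the form $Q$. Parts (i) and (ii) of Theorem 1 complete the reduction. ∎

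*Proof of Corollary 2.* Two players holding subsets of $\{1,\dots,K\}$ must exchange $\Omega(K)$ bits to decide whether the subsets are disjoint with success probability $2/3$, even with shared randomness [18].

Set all $\alpha_{sk}=1/(2K)$, and set all $\beta_{sk}$ and all offsets to zero. For each $k$ outside a player's subset, that player contributes an item belonging to group $k$ of both partitions. System (4) is feasible exactly when no group is empty, that is, when the subsets are disjoint.

The probes and the function $g$ depend only on $\alpha$ and $\beta$. Each player can therefore compute their own item pixels. For each $k$ inside their subset, they contribute the inert pixel $(1-\lambda\varepsilon)e_1$. The image has $r+4K$ pixels, and up to three more inert pixels give any desired large $n$. The numbers $\theta_l$, $T_{sk}$, and $M_{sk}$ have a common denominator of size $O(K^2)$, so all entries have $O(\log n)$ bits.

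By Lemma 5, $\operatorname{opt}(\mathsf H)\le\varepsilon$ exactly when the subsets are disjoint. List the pixels of the first player before those of the second. The players can then simulate the algorithm by exchanging its memory at most $2P$ times. Hence, $PU=\Omega(K)=\Omega(n)$. ∎

## Appendix D. Proof of Theorem 2

*Proof of Lemma 6.* Throughout, $(i,j)$ ranges over the two orderings of $\{k-1,k\}$, so that $s(i)=5-s(j)$. Put $y_j=\sigma_ie_1-e_{s(j)}$. For every $l$ of the same parity as $j$,
$$y_j^\top c_l=\delta_l+\sigma_i\rho_l,\qquad y_i^\top c_l=\rho_l(\sigma_j-\sigma_l). \tag{10}$$
In particular, $y_i^\top c_j=0$. Substituting the definitions gives
$$y_j^\top(c_l-c_j)=2r\tau^2\,(j-l)(j+l-2i-1). \tag{11}$$
For $j=k$, the last two factors are $(k-l)(l-k+1)$. For $j=k-1$, they are $(k-1-l)(l-k-2)$. In view of the parity of $l$, the value (11) is nonpositive with one exception: it equals $4r\tau^2$ when $l=k+1$.

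**Two linear systems.** Define $\pi_0,\pi_{k-1},\pi_k,u$ by
$$\begin{aligned}
\pi_0+\pi_{k-1}+\pi_k&=1+(r-1)u,\\
\pi_0+\rho_{k-1}\pi_{k-1}+\rho_k\pi_k&=1-u,\\
(1-\pi_j)(\delta_j+\sigma_i\rho_j)-\sigma_i\pi_0&=u\qquad\text{for both }(i,j).
\end{aligned} \tag{12}$$
Define $w_0,w_{k-1},w_k$ by
$$\begin{aligned}
w_0+w_{k-1}\sigma_k+w_k\sigma_{k-1}&=1,\\
w_0\rho_j+w_j(\delta_j+\sigma_i\rho_j)&=1\qquad\text{for both }(i,j).
\end{aligned} \tag{13}$$
For $l$ of the same parity as $j$, put
$$\gamma=\frac{\rho_l-\pi_0-\pi_j\rho_j}{\rho_i},\qquad \gamma'=\gamma\delta_i+\sigma_l\rho_l-\pi_j\sigma_j\rho_j .$$

**Choice of $\tau_0$.** Consider the limit point where every triple $(\rho_l,\sigma_l,\delta_l)$ equals $(1-3r\varepsilon,0,3\varepsilon)$. There, (12) gives $3\varepsilon(\pi_{k-1}+\pi_k)=u$ and $3\varepsilon(1-\pi_j)=u$. Both square systems are thus nonsingular, with the solutions
$$u=2\varepsilon,\quad \pi_{k-1}=\pi_k=\tfrac13,\quad \pi_0=\tfrac13+2(r-1)\varepsilon,\quad w_0=1,\quad w_{k-1}=w_k=r .$$
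At the same point,
$$\rho_i\gamma=\tfrac13-(4r-2)\varepsilon,\qquad \rho_i(\pi_i-\gamma)=(3r-2)\varepsilon,\qquad\gamma'=3\varepsilon\gamma .$$
Hence, the following strict inequalities hold there:

- (a) $\pi_0,\pi_j,\rho_l\in(0,1)$, $\ \delta_l>0$, $\ \sigma_l<1$, and $\varepsilon<u<3\varepsilon$.
- (b) $w_0>1/2$ and $0<w_j<r+1$.
- (c) $0<\pi_j\delta_j-\pi_i\sigma_i\rho_i<1-u$.
- (d) $0<\gamma<\pi_i$, $\ 0<\gamma'<1-u$, and $u+y_j^\top(c_l-c_j)>0$.
- (e) $\|c_l\|_2<1$ and $\|c_l-e_1\|_1<7r\varepsilon$.

Near the limit point, these quantities and the two determinants are continuous functions of the nine numbers $\rho,\sigma,\delta$ indexed by $k-1$, $k$, and $l$. The functions do not otherwise depend on $k$, $l$, or $m$. For $\tau_0\le1$, the nine numbers are within $4r\tau_0$ of their limits. We can therefore fix a rational $\tau_0>0$, depending only on $r$ and $\varepsilon$, such that both systems are nonsingular and (a)–(e) hold for all $k$, $l$, and $m$.

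**The candidate solution.** Let $\bar p$ put the weights $\pi_0,\pi_{k-1},\pi_k$ on one copy in $\mathcal L$ of $e_1,c_{k-1},c_k$, respectively. Let it put weight $1-u$ on one copy in $\mathcal L$ of each of $e_2,\dots,e_r$. By (12) and (a), $\bar p$ is a weight vector on $\mathcal L$, and
$$h_{\bar p}(e_1)=1-u,\qquad h_{\bar p}(e_s-e_1)=1-u\ \ (2\le s\le r),\qquad h_{\bar p}(y_j)=y_j^\top c_j-u. \tag{14}$$

Clearly, $(1-u)e_s\in Z(\bar p)$ for $s\ge2$. The vector $\pi_0e_1+\pi_{k-1}c_{k-1}+\pi_kc_k$ has first entry $1-u$. By (c), its second and third entries can be canceled by permitted multiples of $e_2$ and $e_3$. Hence, $(1-u)e_1\in Z(\bar p)$. By Lemma 3(iii), all pure and inert pixels are within $u$ of $Z(\bar p)$.

For a chain pixel $c_l$, take $j$ of the same parity as $l$, and let
$$z=\pi_0e_1+\pi_jc_j+\gamma c_i+\gamma'e_{s(i)} .$$
By (d), $z\in Z(\bar p)$. The definitions of $\gamma$ and $\gamma'$ make $z$ agree with $c_l$ in every entry except $s(j)$. Also, $y_j^\top z=h_{\bar p}(y_j)$, since $y_j^\top c_i=y_j^\top e_{s(i)}=0$. By (14) and (d),
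$$\|c_l-z\|_1=|y_j^\top(c_l-z)|=u+y_j^\top(c_l-c_j).$$
Inequality (1) gives the matching lower bound, so
$$D(c_l,\bar p)=u+y_j^\top(c_l-c_j). \tag{15}$$
By (11), this distance exceeds $u$ exactly when $l=k+1$. In particular, $f_{\mathcal L}(\bar p)=u$.

**The certificate.** Take the triples $(e_1,e_1,w_0)$, $(e_s-e_1,e_s,1)$ for $2\le s\le r$, and $(y_j,c_j,w_j)$ for $j=k-1,k$. By (10) and (13), their function $g$ equals $1$ at $e_1,\dots,e_r,c_{k-1},c_k$.

Any other chain pixel in $A(\mathcal L)$ is $c_l$ with $l<j$, where $j\in\{k-1,k\}$ has the same parity as $l$. For it, (10), (11), (a), and (b) give
$$\begin{aligned}
g(c_l)-g(c_j)&=w_0(\rho_l-\rho_j)+w_j\,y_j^\top(c_l-c_j)+w_i\rho_l(\sigma_j-\sigma_l)\\
&\le(j-l)\,\tau\,(w_i-4rw_0)<0 .
\end{aligned}$$
Moreover, $g(-e_s)\le r+1$ for all $s$, so $g<1$ on inert pixels by Lemma 3(ii). Finally, (14) gives
$$\sum_tw_t(y_t^\top z_t-u)=\sum_tw_th_{\bar p}(y_t)=r,$$
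where the last equality holds because $g=1$ on the support of $\bar p$. The triples thus form a certificate of level $u$, and $\operatorname{opt}(\mathsf H(\mathcal L))=u$.

**Parts (i) and (ii).** By Lemmas 1 and 2, any optimal diagonal $p$ is supported on copies of the $r+2$ pixels and satisfies (14) in place of $\bar p$. Its total weight on each of $e_2,\dots,e_r$ is therefore $1-u$. Its total weights on $e_1,c_{k-1},c_k$ then solve (12), so they equal $\pi_0,\pi_{k-1},\pi_k$. This proves part (i). It also gives $Z(p)=Z(\bar p)$, so part (ii) follows from the distances computed above. ∎

*Proof of Theorem 2.* Let $m=n-r$ and $A=[e_1,\dots,e_r,c_1,\dots,c_m]$. This matrix is admissible by (e), and its entries have $O(\log n)$ bits.

**Part (i).** Let $\mathcal L_k=\{1,\dots,r+k\}$. For $2\le k<m$, Lemma 6(ii) shows that (C1) fails at $\mathcal L_k$ for exactly one index, namely $r+k+1$. The violation is $4r\tau_0^2/m^2$. RCE therefore visits $\mathcal L_2,\mathcal L_3,\dots,\mathcal L_m=\mathcal N$ and never tests (C2). This takes $m-1=n-r-1$ iterations.

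**Part (ii).** Apply Lemma 6(i) with $k=m$, first to $\mathcal N$ and then to the indices of $e_1,\dots,e_r,c_{m-1},c_m$. ∎

## Appendix E. Proof of Corollary 3

Take $\zeta$ copies of each pure pixel, $\eta m$ copies of each of $c_1$ and $c_2$, and one copy of each of $c_3,\dots,c_m$. Make the matrix reduced by Lemma 3(i), so that the SVD step has no effect. The number of non-pure columns lies between $2\eta m$ and $C\eta m$, where $C$ depends only on $r$ and $\varepsilon$. Thus, $n=O(m)$ for fixed $\zeta$ and $\eta$.

Every non-pure column has $L_2$ norm less than $1$, and projections do not increase norms. SPA therefore selects one copy of each pure pixel, and $\mathcal L_{\rm NN}$ consists of all $r\zeta$ pure columns.

Call the extras *slow* if they include copies of both $c_1$ and $c_2$ and none of $c_3,\dots,c_m$. In that case, Lemma 6 applies successively with $k=2,\dots,m$, and RCE performs at least $m-1$ iterations.

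For a deterministic rule, place the pure columns first. This fixes the positions of the extras. Filling those positions with copies of $c_1$ and $c_2$, at least one of each, makes the extras slow.

For random extras, draw the indices one at a time. The first two are copies of $c_1$ and $c_2$ with probability at least $C^{-2}$. Each later draw hits one of $c_3,\dots,c_m$ with conditional probability at most $m/(2\eta m-\eta)\le1/\eta$. The extras are thus slow with probability at least
$$C^{-2}(1-1/\eta)^{\eta-2}\ge\frac1{3C^2},$$
and the expected number of iterations is $\Omega(m)=\Omega(n)$. ∎
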